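# Prescribing the Subdifferentials of an Antidistance Function with a Smooth Fenchel Conjugate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a bounded subset of a separable infinite dimensional Hilbert space, and let $T$ be the derivative of the Fenchel conjugate of its antidistance function on the open unit ball. The subdifferential of the antidistance function at $T(p)$ is known to lie in the section of the closed unit ball by $p+\ker DT(p)$. We determine the finite dimensional shapes it can have inside this section, when the shape is the same for all $p$ and $T$ is continuously Gâteaux differentiable. A closed convex subset of a Euclidean unit ball occurs if and only if it contains the origin in its interior. Each such set occurs with $T$ in any given non-quasianalytic Denjoy–Carleman class, whereas only the ball occurs in a quasianalytic class. Moreover, $T$ can be $C^\infty$, with $DT$ everywhere of finite rank, while the farthest points from every $T(p)$ form a similar copy of an arbitrarily given closed subset of the unit sphere.

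*Keywords:* Antidistance function, Fenchel conjugate, subdifferentials, farthest points, Denjoy–Carleman classes.

*2020 Mathematics Subject Classification:* 49J52, 41A65, 26E10.

## 1. Introduction

The antidistance function $\Delta_S$ of a bounded subset $S$ of a Hilbert space is nonsmooth, but its Fenchel conjugate is quite regular. Westphal and Schwartz [8] proved that the inverse $T$ of $\partial\Delta_S$ is single-valued and locally Lipschitz on the open unit ball. Zagrodny [9] studied the Gâteaux derivative $A(p)$ of $T$. He showed that it is self-adjoint and that

$$\partial\Delta_S(T(p))\subset (p+\ker A(p))\cap\mathbb B,\tag{1}$$

where $\mathbb B$ is the closed unit ball. He also obtained compactness of maximizing sequences, and of subgradients along arcs, when $A(p)$ is a Fréchet derivative with closed range and finite dimensional kernel.

In a finite dimensional space, (1) is an equality if $T$ is $C^1$ and $A(p)$ has constant rank. This is the classical ruled structure of degenerate gradient maps, see [4]. One may hope that smoothness of $T$ has a similar effect in infinite dimensions, and that it can replace the assumptions on the range or the kernel. We determine how much of this is true in a separable space.

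The right side of (1) is a ball. We call $S$ a set *of type $C$* if $T$ is continuously Gâteaux differentiable and, for every $p$, the left side of (1) sits in that ball as $C$ sits in a unit ball, see Definition 2.2. For a closed convex subset $C$ of a finite dimensional unit ball, Theorem 5.2 below gives a complete answer:

- A set of type $C$ exists if and only if $0\in\operatorname{int}C$.
- In that case $T$ can be taken in any non-quasianalytic Denjoy–Carleman class.
- If $T$ belongs to a quasianalytic class, or is $C^1$ with all ranges of $A(p)$ closed, then $C$ is the whole ball.

The necessity of $0\in\operatorname{int}C$ comes from a partial converse of (1), see Theorem 3.3. For infinite dimensional $C$ we prove only that this condition is sufficient.

In Section 6 the construction is applied to farthest points. Under the three assumptions of [9], the farthest points from $T(p)$ in a closed set other than a singleton form a compact set with at least two elements. If one assumption is removed, they can form, for all $p$ at once, a similar copy of any closed subset of a finite dimensional sphere, including a singleton or the empty set. If the assumption on the kernel is removed, the sphere may be infinite dimensional and every $A(p)$ may have finite rank.

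The closest earlier construction is due to Bardamov and Skvortsov [1]. To produce nonconvex Chebyshev sets, they built a continuous convex function on the unit ball which is constant on a segment from each interior point to the sphere. Our successive membership tests, the directions $\mathbf 1_{]0,z[}$ and the argument of Lemma 4.2 have counterparts in [1, Section 4] and are not claimed as new. Second derivatives are not considered in [1]. To obtain smoothness and exact kernels we use an algebra of differences of convex functions, whose stability under composition is an idea of Hartman [3], see also [7].

## 2. Preliminaries

Throughout, $\mathbb H$ is a real separable infinite dimensional Hilbert space. Its open unit ball, closed unit ball and unit sphere are $\mathbb U$, $\mathbb B$ and $\mathbb S$. The letter $Y$ denotes a nonzero separable Hilbert space, possibly finite dimensional, with closed unit ball $\mathbb B_Y$ and sphere $\mathbb S_Y$. We write $P_V$ for the orthogonal projection onto $V$, and $t_+:=\max\{t,0\}$. A *similar copy* of $K\subset Y$ is a set $a+\lambda RK$, where $a\in\mathbb H$, $\lambda>0$ and $R:Y\to\mathbb H$ is a linear isometry.

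For a nonempty bounded set $S\subset\mathbb H$ put

$$\Delta_S(x):=\sup_{s\in S}\|x-s\|,\qquad Q_S(x):=\{s\in S\mid \|x-s\|=\Delta_S(x)\}.$$

We need the following results, see [9, Proposition 3.1, Theorem 4.9, Facts 5.2 and 5.3].

**Fact 2.1.**

(i) *The conjugate $\Delta_S^*$ has a locally Lipschitz Fréchet derivative $T$ on $\mathbb U$. For $p\in\mathbb U$ we have $p\in\partial\Delta_S(x)$ if and only if $x=T(p)$.*

(ii) *If the Gâteaux derivative $A(p)$ of $T$ at $p$ exists, then it is self-adjoint and (1) holds.*

(iii) *If $S$ is closed, convex and not a singleton, then $\Delta_S(x)\partial\Delta_S(x)\subset x-S$ for all $x$.*

By convexity, $A(p)$ is positive semidefinite. Every farthest point gives a unit subgradient, so in the setting of (iii)

$$Q_S(x)=x-\Delta_S(x)\big(\partial\Delta_S(x)\cap\mathbb S\big).\tag{2}$$

In particular, $Q_S(x)$ is then a singleton for $x\notin T(\mathbb U)$.

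For $p\in\mathbb U$ and $q\in\mathbb B$ put

$$F(p):=\partial\Delta_S(T(p)),\qquad v_p(q):=\Delta_S^*(q)-\Delta_S^*(p)-\langle T(p),q-p\rangle .$$

The function $v_p$ is nonnegative, convex and weakly lower semicontinuous. Fenchel's equality gives

$$F(p)=\{q\in\mathbb B\mid v_p(q)=0\}=\{q\in\mathbb B\mid \Delta_S^*\text{ is affine on }[p,q]\}.\tag{3}$$

We call $T$ *continuously Gâteaux differentiable* if $A(p)$ exists for all $p\in\mathbb U$ and $p\mapsto A(p)h$ is norm continuous for every $h\in\mathbb H$.

**Definition 2.2.** Let $C\subset\mathbb B_Y$ be closed and convex. The set $S$ is *of type $C$* if $T$ is continuously Gâteaux differentiable and, for every $p\in\mathbb U$, there is a linear isometry $R$ of $Y$ onto $\ker A(p)$ such that

$$F(p)=y+\sqrt{1-\|y\|^2}\,RC,\qquad\text{where } y:=p-P_{\ker A(p)}p .$$

Equality in (1) corresponds to $C=\mathbb B_Y$.

A *weight sequence* is a nondecreasing logarithmically convex sequence $M=\{M_n\}_{n\ge0}$ with $M_0=1$. The Denjoy–Carleman class $\mathcal C^M$ consists of the $C^\infty$ maps $f$ which locally satisfy $\|D^nf\|\le c\rho^n n!M_n$ for all $n$, with some constants $c,\rho$. In finite dimensions it contains the polynomials and is stable under products and composition [2, Section 4].

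We call $M$ *quasianalytic* if $\sum_{n\ge1}M_{n-1}/(nM_n)=\infty$. By the Denjoy–Carleman theorem, a function of class $\mathcal C^M$ on an interval is then determined by its values on any nondegenerate subinterval. Otherwise $\mathcal C^M(\mathbb R^d)$ contains functions with values in $[0,1]$ which equal one near a given point and have arbitrarily small support, see [5, Sections 1.3 and 1.4]. For example, $M_n=(n!)^\alpha$ is not quasianalytic when $\alpha>0$.

**Fact 2.3.** *If $M$ is not quasianalytic, there is a non-quasianalytic weight sequence $N$ such that $\sup_n\rho^nN_{n+1}/M_n<\infty$ for every $\rho>0$.*

**Proof.** Put $a_1:=1$ and $a_n:=M_{n-2}/M_{n-1}$ for $n\ge2$. This sequence is nonincreasing and $\sum a_n/n<\infty$, so $a_n\to0$. By dominated convergence there are integers $k_j$ with $\sum_n a_{\max\{n,k_j\}}/n\le2^{-j}$.

The sequence $b_n:=\sum_{j\ge1}a_{\max\{n,k_j\}}$ is nonincreasing, $\sum b_n/n\le1$, and $b_n/a_n\to\infty$. Take $N_n:=(b_1\cdots b_n)^{-1}$ and note that $N_{n+1}/M_n=\prod_{i\le n+1}a_i/b_i$. □

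The next lemma turns functions on the ball into sets.

**Lemma 2.4.** *Let $u$ be continuous and convex on $\mathbb B$, with a Lipschitz gradient on $\mathbb U$. Assume that for every $x$ the function $\langle x,\cdot\rangle-u$ has the same supremum over $\mathbb S$ as over $\mathbb B$. Then for all small $\delta>0$ there is a closed bounded convex set $S$ with nonempty interior such that $\Delta_S^*=\delta u-1$ on $\mathbb B$.*

The assumption on suprema holds when $u$ is weakly continuous, since $\mathbb S$ is weakly dense in $\mathbb B$.

**Proof.** The gradient extends continuously to $\mathbb B$. Replacing $u$ by $\delta u$, we may assume that $|u|$, $\|\nabla u\|$ and the Lipschitz constant of $\nabla u$ are at most $1/4$. Put

$$S:=\{s\in\mathbb H\mid \forall\theta\in\mathbb S,\ \langle s,\theta\rangle\ge u(\theta)-1\}.$$

Then $\frac34\mathbb B\subset S\subset\frac54\mathbb B$. For $\theta\in\mathbb S$ let $\lambda:=1+\langle\nabla u(\theta),\theta\rangle-u(\theta)\ge1/2$ and $s:=\nabla u(\theta)-\lambda\theta$. For every $\eta\in\mathbb S$,

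$$\langle s,\eta\rangle=u(\theta)-1+\langle\nabla u(\theta),\eta-\theta\rangle+\tfrac\lambda2\|\eta-\theta\|^2\ge u(\eta)-1,$$

with equality at $\eta=\theta$. Hence $\min_{s\in S}\langle s,\theta\rangle=u(\theta)-1$, and

$$\Delta_S(x)=\sup_{\theta\in\mathbb S}\big(\langle x,\theta\rangle-u(\theta)+1\big)=\sup_{q\in\mathbb B}\big(\langle x,q\rangle-u(q)+1\big).$$

Taking conjugates completes the proof. □

## 3. The kernel of the derivative of $T$

In this section $T$ is continuously Gâteaux differentiable. We show that at many points the subdifferential determines the kernel, and we derive the restrictions on $C$.

**Lemma 3.1.** *If $p\in\mathbb U$ and $q\in F(p)\cap\mathbb U$, then $\ker A(q)=\ker A(p)$.*

**Proof.** Let $h\in\ker A(p)$, $0\le t<1$ and $p_t:=(1-t)p+tq$. We have $v_{p_t}=v_p$ and $v_p(q)=0$. By convexity,

$$0\le v_{p_t}\big(p_t+s(1-t)h\big)\le(1-t)v_p(p+sh)=o(s^2)\qquad(s\to0).$$

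Thus $\langle A(p_t)h,h\rangle=0$, and so $A(p_t)h=0$. Let $t\uparrow1$, and then exchange $p$ and $q$. □

For $h\in\mathbb H$ define

$$\kappa_h(p):=\|P_{\ker A(p)}h\|=\inf_{w\in\mathbb H}\|h-A(p)w\|.$$

The second expression shows that $\kappa_h$ is upper semicontinuous on $\mathbb U$.

**Lemma 3.2.** *If every $\kappa_h$ is continuous at $p$, then*

$$\ker A(p)=\operatorname{cl}\bigcup_{\lambda>0}\lambda\,(F(p)-p).\tag{4}$$

**Proof.** By (1), the right side is a closed convex cone in $\ker A(p)$. If it is a proper subset, there is a unit vector $h\in\ker A(p)$ with $\langle h,q-p\rangle\le0$ for all $q\in F(p)$. For $\varepsilon>0$ let $q_\varepsilon$ minimize over $\mathbb B$ the weakly lower semicontinuous function

$$\Phi_\varepsilon(q):=v_p(q)+\varepsilon\big(\|q-p\|^2-2\langle h,q-p\rangle_+^2\big).$$

The minimum is negative, because $\Phi_\varepsilon(p+th)=-\varepsilon t^2+o(t^2)$ as $t\downarrow0$. Hence

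$$v_p(q_\varepsilon)\le8\varepsilon,\qquad \|q_\varepsilon-p\|^2<2\langle h,q_\varepsilon-p\rangle_+^2 .$$

By the first inequality, all weak cluster points of $q_\varepsilon$ as $\varepsilon\downarrow0$ belong to $F(p)$. The second then shows that $q_\varepsilon\to p$ in norm. It also shows that $\langle h,q_\varepsilon-p\rangle>0$.

For small $\varepsilon$ the minimum is therefore attained in $\mathbb U$. The second derivative of $\Phi_\varepsilon$ at $q_\varepsilon$ along $k:=P_{\ker A(q_\varepsilon)}h$ equals $2\varepsilon(\|k\|^2-2\|k\|^4)$, and it must be nonnegative. So $\kappa_h(q_\varepsilon)^2\le1/2$, although $\kappa_h(p)=1$. This contradicts continuity. □

**Theorem 3.3.** *Let $T$ be continuously Gâteaux differentiable. Then (4) holds for all $p$ in a residual subset of $\mathbb U$. It also holds for some $p\in\mathbb U$ which is orthogonal to $\ker A(p)$. Consequently, if $S$ is of type $C$ and $\dim Y<\infty$, then $0\in\operatorname{int}C$.*

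**Proof.** A real upper semicontinuous function on a Baire space is continuous at the points of a residual set. Since $|\kappa_h-\kappa_{h'}|\le\|h-h'\|$ and $\mathbb H$ is separable, one residual set serves for all $h$. Lemma 3.2 gives the first assertion.

Let $\pi(p)$ be the element of least norm in $F(p)$, so that $\|\pi(p)\|\le\|p\|$. If $p_i\to p$ in $\mathbb U$, then $T(p_i)\to T(p)$, and all weak cluster points of $\pi(p_i)$ lie in $F(p)$. Thus $\|\pi(\cdot)\|$ is lower semicontinuous. It follows that

$$E:=\{p\in\mathbb U\mid\pi(p)=p\}=\bigcap_{n\ge1}\{p\in\mathbb U\mid\|p\|-\|\pi(p)\|<1/n\}$$

is a $G_\delta$ set, hence a Baire space. It contains $0$, and $\pi$ maps $\mathbb U$ into $E$. Choose $p\in E$ at which all the restrictions $\kappa_h|_E$ are continuous.

If $p_i\to p$, then $\limsup\|\pi(p_i)\|\le\|p\|$. The only weak cluster point of $\pi(p_i)$ is therefore $p$, and $\pi(p_i)\to p$ in norm. By Lemma 3.1,

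$$\kappa_h(p_i)=\kappa_h(\pi(p_i))\longrightarrow\kappa_h(p).$$

So (4) holds at $p$. Since $p=\pi(p)$, the functional $\langle p,\cdot\rangle$ is nonnegative on $F(p)-p$. By (4) it vanishes on $\ker A(p)$.

If $S$ is of type $C$, then at this point $F(p)-p=\sqrt{1-\|p\|^2}\,RC$. Hence $0\in C$ and the cone generated by $C$ is dense in $Y$. In finite dimensions this means that $0\in\operatorname{int}C$. □

**Proposition 3.4.** *Let $S$ be of type $C$, with $\dim Y<\infty$. Then $C=\mathbb B_Y$ in each of the following cases:*

(i) *$T\in\mathcal C^M$ for a quasianalytic $M$;*

(ii) *$T$ is continuously Fréchet differentiable and every $A(p)$ has closed range.*

**Proof.** We have $F(0)=RC$ and $0\in\operatorname{int}C$. If $C\ne\mathbb B_Y$, choose a boundary point $c$ of $C$ with $\|c\|<1$, and put $p:=Rc$.

(i) For each $w$, the function $t\mapsto\langle T(tp)-T(0),w\rangle$ vanishes on $[0,1]$, and so it vanishes whenever $|t|<1/\|p\|$. Thus $tp\in F(0)$ for some $t>1$. This is impossible, because $tc\notin C$.

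(ii) Let $p_i\to p$ and let $k_i\in\ker A(p_i)$ be unit vectors. Then $A(p)k_i\to0$. As the range of $A(p)$ is closed, the distance from $k_i$ to $\ker A(p)$ tends to zero. All the kernels have the same finite dimension, so from any subsequence of their orthonormal bases we can extract one converging to an orthonormal basis of $\ker A(p)$. Hence every $\kappa_h$ is continuous at $p$.

By Lemmas 3.1 and 3.2, the cone generated by $C-c$ is dense in $Y$. This contradicts the existence of a supporting hyperplane at $c$. □

## 4. Smooth convex functions which are constant on given cells

This section contains the construction behind all our examples. Fix a non-quasianalytic $M$ and take $N$ from Fact 2.3. Let $\mathscr E$ be the algebra of functions

$$p\longmapsto\Phi(\langle w_1,p\rangle,\dots,\langle w_d,p\rangle),\qquad d\ge1,\quad w_i\in\mathbb H,\quad\Phi\in\mathcal C^N(\mathbb R^d).$$

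Each $f\in\mathscr E$ is weakly continuous, and Fact 2.3 gives

$$|||f|||:=|f(0)|+\sup_{n\ge0}\ \sup_{\|p\|\le2}\frac{\|D^{n+1}f(p)\|}{n!\,M_n}<\infty.\tag{5}$$

Consider any partition of $\mathbb B$ into sets, which we call *cells*. Let $\mathscr K$ be the cone of functions in $\mathscr E$ which are convex on $\mathbb B$ and constant on every cell. Put $\mathscr A:=\mathscr K-\mathscr K$. Let $\tau$ be the weakest topology on $\mathbb B$ making all members of $\mathscr A$ continuous. Its open sets are unions of cells and are relatively norm open.

Below, primes denote derivatives at an arbitrary point of $\mathbb B$ along an arbitrary vector $h$.

**Lemma 4.1.**

(i) *For every $g\in\mathscr A$ there is $\hat g\in\mathscr K$ with $|g''|+(g')^2\le\hat g''$.*

(ii) *If $g_1,\dots,g_d\in\mathscr A$ and $\Phi\in\mathcal C^N(\mathbb R^d)$, then $\Phi(g_1,\dots,g_d)\in\mathscr A$.*

(iii) *Let $O$ be $\tau$-open and $p\in O$. Let $\psi\in\mathscr E$ be convex on $\mathbb B$ and constant on every cell contained in $O$. Then there is $\chi\in\mathscr A$ such that $0\le\chi\le1$, $\chi=1$ on a $\tau$-neighbourhood of $p$, and $\chi^2\psi\in\mathscr A$. In particular, $\psi$ is $\tau$-continuous on $O$.*

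**Proof.** (i) Write $g=f_1-f_2$ with $f_1,f_2\in\mathscr K$ nonnegative on $\mathbb B$. Take $\hat g:=f_1+f_2+f_1^2+f_2^2$.

For the other parts we use the following observation. If $g\in\mathscr E$ is constant on cells and $g''\ge-f''$ for some $f\in\mathscr K$, then $g=(g+f)-f\in\mathscr A$.

(ii) By the chain rule, $\Phi(g_1,\dots,g_d)''\ge-c\sum_i\hat g_i''$ for some constant $c$.

(iii) Choose $g_1,\dots,g_d\in\mathscr A$ defining a basic neighbourhood of $p$ inside $O$. Composing them with a bump function, we obtain $\chi\in\mathscr A$ with values in $[0,1]$ which equals one near $p$ and vanishes on $\mathbb B\setminus O$.

Let $\varphi:=\psi+b$, where the constant $b$ is so large that $\varphi\ge0$ on $\mathbb B$. The function $\chi^2\varphi^2$ is constant on every cell. Completing the square, as in [1, (3.2)], we get

$$(\chi^2\varphi^2)''=2(\chi\varphi'+2\varphi\chi')^2-6\varphi^2(\chi')^2+2\chi\varphi^2\chi''+2\chi^2\varphi\varphi''\ge-c\hat\chi''$$

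for some $c$. Hence $\chi^2(\psi+b)^2\in\mathscr A$. The same holds with $b+1$ in place of $b$. Subtracting, and using $\chi^2\in\mathscr A$, we obtain $\chi^2\psi\in\mathscr A$. □

We now describe the partitions to be used. The data are an orthonormal basis $\{e_j\}_{j\ge1}$, closed subspaces $V(z)$ for $z\in[0,1]$, and nonempty convex sets $L_k(z)\subset\mathbb B$ for $k\ge0$ and $z\in\,]0,1]$. Let $W(z)$ be the linear space of vectors orthogonal to $V(z')$ for all $z'$ in some neighbourhood of $\{0,z\}$ in $[0,1]$. We assume:

- **(H1)** $e_j\perp V(z)$ whenever $jz<1$.
- **(H2)** $W(z)$ is dense in $V(z)^\perp$ for every $z$.
- **(H3)** If $z_i\to z$ in $]0,1]$, $p_i\in L_k(z_i)$ and $p_i\to p$ weakly, then $p\in L_k(z)$.
- **(H4)** For every $p\in\mathbb U$ there is $k$ such that $p\in L_k(z)$ for all $z\in\,]0,2^{-k}]$.
- **(H5)** If $p\in\mathbb U\cap L_k(z)$, then $(p+V(z))\cap L_k(z)$ has nonempty interior in $p+V(z)$.

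Condition (H1) implies that $V(0)=\{0\}$, that (H2) holds for $z=0$, and that $P_{V(z)}\to0$ strongly as $z\downarrow0$.

For each $k$ consider the following pairs $(I,\ell)$. The set $I$ is an open interval with positive rational endpoints. The function $\ell$ is affine, has rational coefficients, involves finitely many coordinates $\langle e_j,\cdot\rangle$, and is nonpositive on $L_k(z)$ for all $z\in I\cap\,]0,1]$. List these pairs as $(I_{k,n},\ell_{k,n})$, $n\ge1$. By inserting pairs with $\ell=0$, we arrange that $\ell_{k,n}$ involves only $e_1,\dots,e_n$.

For $p\in\mathbb B$ and $z\in\,]0,1]$ we have

$$p\notin L_k(z)\iff\exists n:\ z\in I_{k,n}\ \text{ and }\ \ell_{k,n}(p)>0.\tag{6}$$

Indeed, if $p\notin L_k(z)$, separation and approximation give a rational $\ell$ with $\ell(p)>0$ and $\ell<0$ on $L_k(z)$. By (H3) and the weak compactness of $\mathbb B$, also $\ell<0$ on $L_k(z')$ for all $z'$ near $z$. The other implication is clear.

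Define functions on $\mathbb B$ by $z_0:=1$ and

$$\phi_{k,n}:=\tfrac12\min\Big\{\tfrac1n,\ (\ell_{k,n})_+,\ \operatorname{dist}(z_k,\mathbb R\setminus I_{k,n})\Big\},\qquad z_{k+1}:=\sup_{n\ge1}\phi_{k,n}.$$

Since $0\notin I_{k,n}$, we have $0\le z_{k+1}\le z_k/2$. If $z_k(p)>0$, then (6) gives

$$z_{k+1}(p)=0\iff p\in L_k(z_k(p)).\tag{7}$$

Put $\zeta(p):=\inf\{z_k(p)\mid z_k(p)>0\}$. Two points $p,q\in\mathbb B$ are placed in the same cell if

$$z_k(p)=z_k(q)\ \text{ for all }k,\qquad\text{and}\qquad q-p\in V(\zeta(p)).$$

From now on $\mathscr K$, $\mathscr A$ and $\tau$ refer to this partition.

**Lemma 4.2.** *For every $p\in\mathbb U$ there is $k$ with $z_k(p)>0=z_{k+1}(p)$. The cell of $p$ is the convex set $(p+V(z))\cap L_k(z)$, where $z:=z_k(p)=\zeta(p)$.*

**Proof.** The existence of $k$ follows from (H4), (7) and the bound $z_j\le2^{-j}$.

Let $q\in(p+V(z))\cap\mathbb B$. We show by induction that $z_j(q)=z_j(p)$ for $j\le k$. Suppose this holds for some $j<k$. If $nz<1$, then $\phi_{j,n}(q)=\phi_{j,n}(p)$ by (H1). If $nz\ge1$, both values are at most $z/2$, which is less than $z_{j+1}(p)$. Hence $z_{j+1}(q)=z_{j+1}(p)$.

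It follows that $q$ is in the cell of $p$ exactly when $z_{k+1}(q)=0$. By (7), this means that $q\in L_k(z)$. □

The functions $z_k$ need not be smooth. The next lemma shows that they are nevertheless continuous in the topology generated by the smooth convex functions constant on cells.

**Lemma 4.3.**

(i) *Every $z_k$ is $\tau$-continuous.*

(ii) *If $p\in\mathbb B$ and $w\in W(\zeta(p))$, then $\langle w,\cdot\rangle$ is constant on each cell in some $\tau$-open neighbourhood of $p$.*

**Proof.** (i) Fix a convex $\beta\in\mathcal C^N(\mathbb R)$ which vanishes on $]-\infty,0]$ and increases strictly on $[0,\infty[$. It is obtained by integrating twice a nonnegative bump function whose support has minimum $0$.

Assume that $z_k$ is $\tau$-continuous, and omit the index $k$ from $I_{k,n}$, $\ell_{k,n}$ and $\phi_{k,n}$. Put $m_0:=0$ and $m_n:=\max\{m_{n-1},\phi_n\}$. Since $m_n\to z_{k+1}$ uniformly, it suffices to show that $m_n$ is $\tau$-continuous whenever $m_{n-1}$ is.

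Consider the $\tau$-open set

$$O:=\{m_{n-1}<1/n\}\cap\{z_k\in I_n\}.$$

Suppose that $p\in O$ and $\ell_n(p)>0$. Then $\phi_n(p)>0$, while $\phi_i(p)\le1/(2n)$ for $i\ge n$. Thus $0<z_{k+1}(p)<1/n$, and so $\zeta(p)<1/n$. By (H1), $\ell_n$ is constant on the cell of $p$.

Consequently $\beta\circ\ell_n$ is constant on every cell in $O$. By Lemma 4.1(iii) it is $\tau$-continuous on $O$. Hence so are $(\ell_n)_+$ and $\phi_n$.

The function $\phi_n$ is also $\tau$-continuous at each point where $z_k\notin I_n$, because $0\le\phi_n\le\operatorname{dist}(z_k,\mathbb R\setminus I_n)$. So $m_n$ is $\tau$-continuous on $\{m_{n-1}<1/n\}$. On $\{m_{n-1}>1/(2n)\}$ it equals $m_{n-1}$. These two open sets cover $\mathbb B$.

(ii) Put $z:=\zeta(p)$. Choose $\eta>0$ such that $w\perp V(z')$ whenever $z'<\eta$ or $|z'-z|<\eta$.

If $z>0$, take $k$ with $z_k(p)=z$ and $z_{k+1}(p)=0$. We may assume $\eta<z$, and we use the neighbourhood $\{|z_k-z|<\eta,\ z_{k+1}<\eta\}$. At each of its points, $\zeta=z_k$ or $\zeta\le z_{k+1}$.

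If $z=0$, take $k$ with $2^{-k}<\eta$ and use $\{z_k>0\}$, on which $\zeta<\eta$.

In both cases $w\perp V(\zeta(q))$ for all $q$ in the neighbourhood. □

**Theorem 4.4.** *Assume (H1)–(H5). There is a closed bounded convex set $S$ with nonempty interior such that $T$ is continuously Gâteaux differentiable and, for every $p\in\mathbb U$,*

$$F(p)\text{ is the cell of }p,\qquad\ker A(p)=V(\zeta(p)).\tag{8}$$

*In addition, either one of the following properties can be required:*

(a) *$T\in\mathcal C^M$;*

(b) *$A(p)$ has closed range for all $p$ in a given countable subset of $\mathbb U$.*

**Proof.** (a) Let $p\in\mathbb B$ and $w\in W(\zeta(p))$. By Lemmas 4.3(ii) and 4.1(iii), $\langle w,\cdot\rangle$ agrees with a member of $\mathscr A$ on a $\tau$-neighbourhood of $p$. This has two consequences.

First, $\mathscr K$ separates cells. Indeed, suppose that $f(p)=f(q)$ for all $f\in\mathscr K$. Then every $\tau$-neighbourhood of $p$ contains $q$. Hence $q-p\perp W(\zeta(p))$, and $z_k(q)=z_k(p)$ for all $k$ by Lemma 4.3(i). By (H2), $p$ and $q$ lie in the same cell.

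Second, if $p\in\mathbb U$ and $h\notin V(\zeta(p))$, then $Df(p)h\ne0$ for some $f\in\mathscr K$, again by (H2).

The conditions $f(p)\ne f(q)$ and $Df(p)h\ne0$ are norm open in $(p,q)$ and $(p,h)$ respectively. Every subset of $\mathbb H\times\mathbb H$ is Lindelöf, so a single sequence $\{f_j\}\subset\mathscr K$ suffices for both purposes. Adding constants, we make each $f_j$ nonnegative on $\mathbb B$. By (5) we can choose $\delta_j>0$ with $\sum_j\delta_j|||f_j^2|||<\infty$. Put

$$u:=\sum_j\delta_jf_j^2.$$

On $\mathbb B$ this function is convex, weakly continuous and constant on cells. Its gradient is Lipschitz and of class $\mathcal C^M$, and

$$u''\ge2\sum_j\delta_j(f_j')^2.\tag{9}$$

Take $S$ from Lemma 2.4, and let $p\in\mathbb U$. By (3), the cell of $p$ is contained in $F(p)$. Conversely, if $u$ is affine on $[p,q]$, then (9) gives $f_j(p)=f_j(q)$ for all $j$, so $q$ lies in that cell.

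Inequality (9) also gives $\ker A(p)\subset V(\zeta(p))$. The reverse inclusion follows from (1), Lemma 4.2 and (H5). This proves (8).

(b) Fix $a\in\mathbb U$. By (H2), the space $V(\zeta(a))^\perp$ has an orthonormal basis $\{w_j\}$ contained in $W(\zeta(a))$. Put $\psi_j:=\langle w_j,\cdot-a\rangle$. Lemmas 4.3(ii) and 4.1(iii) provide $\chi_j$ with values in $[0,1]$, equal to one near $a$, such that $g_j:=\chi_j^2\psi_j\in\mathscr A$. For $0<\varepsilon_j\le1$ define

$$G_j:=\varepsilon_j\Big(\sqrt{\varepsilon_j^2+g_j^2}+\hat g_j\Big).$$

Then

$$G_j''=\rho_j(g_j')^2+\varepsilon_j(\sigma_jg_j''+\hat g_j''),$$

where $\rho_j:=\varepsilon_j^3(\varepsilon_j^2+g_j^2)^{-3/2}$ and $\sigma_j:=g_j(\varepsilon_j^2+g_j^2)^{-1/2}$. Both terms are nonnegative. At the point $a$ the first equals $\langle w_j,h\rangle^2$.

On $\mathbb B$ we have

$$g_j'=\chi_j^2\langle w_j,h\rangle+2\chi_j\psi_j\chi_j',\qquad\rho_j\le1,\qquad\rho_j\chi_j^2\psi_j^2\le2\rho_j|g_j|\le2\varepsilon_j .$$

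So there are constants $c_j$, independent of $\varepsilon_j$, such that on $\mathbb B$

$$|G_j|+\|\nabla G_j\|\le c_j\varepsilon_j,\qquad0\le G_j''\le2\langle w_j,h\rangle^2+c_j\varepsilon_j\|h\|^2.\tag{10}$$

Choose the $\varepsilon_j$ so that $\sum c_j\varepsilon_j\le1$, and put $G^a:=\sum_jG_j$.

Any finite sum $J$ of the Hessians $D^2G_j(p)$ satisfies $0\le J\le3\,\mathrm{Id}$, and hence $\|Jh\|^2\le3\langle Jh,h\rangle$. By (10), the series $\sum_jD^2G_j(p)h$ therefore converges uniformly in $p\in\mathbb B$ for each $h$. Thus $\nabla G^a$ is $3$-Lipschitz and continuously Gâteaux differentiable. Its derivative at $a$ dominates $P_{V(\zeta(a))^\perp}$. The function $G^a$ is convex, weakly continuous and constant on cells, and $|G^a|+\|\nabla G^a\|\le1$.

If the given countable set is $\{a_1,a_2,\dots\}$, apply Lemma 2.4 to $u+\sum_i2^{-i}G^{a_i}$. This function still satisfies (9), so (8) follows as before. Each $A(a_i)$ is bounded below on the orthogonal complement of its kernel, and so has closed range. □

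## 5. Sets of a prescribed type

We can now show that the restrictions found in Section 3 are the only ones.

**Proposition 5.1.** *Let $Y$ be any nonzero separable Hilbert space, let $C\subset\mathbb B_Y$ be closed and convex with $0\in\operatorname{int}C$, and let $M$ be non-quasianalytic. Then there is a closed bounded convex set of type $C$ with nonempty interior. It can be chosen with either one of the properties (a), (b) of Theorem 4.4.*

**Proof.** Identify $\mathbb H$ with $L^2(]0,2[;Y)$. For $z\in\,]0,1]$ define

$$R(z)c:=z^{-1/2}\mathbf 1_{]0,z[}\,c\quad(c\in Y),\qquad V(z):=R(z)Y,\tag{11}$$

and put $V(0):=\{0\}$. The isometries $R(z)$ depend continuously on $z$ in the operator norm, and $R(z)^*\to0$ strongly as $z\downarrow0$.

Put $J_1:=\,]1,2[$ and $J_i:=\,]1/i,1/(i-1)[$ for $i\ge2$. Take an orthonormal basis of each $L^2(J_i;Y)$, and give the $l$-th vector of the $i$-th basis the index $2^{i-1}(2l-1)$. In the resulting basis of $\mathbb H$, the vector $e_j$ vanishes on $]0,1/j[$. This proves (H1).

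For $z>0$ we have $V(z)^\perp=\{w\mid\int_0^zw=0\}$. Its elements which vanish near $0$ and near $z$ belong to $W(z)$. They are dense in $V(z)^\perp$: truncate $w$ near these two points, then correct the integral by a small constant on $]z/3,2z/3[$. This proves (H2).

Let $\mu$ be the Minkowski functional of $C$. It is continuous and convex, and $\mu(c)\ge\|c\|$. For every $k$ put

$$L_k(z):=\{p\in\mathbb H\mid\|p-P_{V(z)}p\|^2+\mu(R(z)^*p)^2\le1\}.$$

These are convex subsets of $\mathbb B$ containing $0$. Condition (H3) follows from the norm continuity of $R$ and the weak lower semicontinuity of the norm and of $\mu$. As $z\downarrow0$, the left side of the defining inequality tends to $\|p\|^2$, which gives (H4).

Finally, for $p\in\mathbb U$ and $y:=p-P_{V(z)}p$,

$$(p+V(z))\cap L_k(z)=y+\sqrt{1-\|y\|^2}\,R(z)C.$$

This gives (H5). Together with Lemma 4.2 and (8), it also shows that the set provided by Theorem 4.4 is of type $C$. □

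**Theorem 5.2.** *Let $1\le\dim Y<\infty$, let $C\subset\mathbb B_Y$ be closed and convex, and let $M$ be a weight sequence.*

(i) *A subset of $\mathbb H$ of type $C$ exists if and only if $0\in\operatorname{int}C$.*

(ii) *If $M$ is not quasianalytic, a set of type $C$ with $T\in\mathcal C^M$ exists if and only if $0\in\operatorname{int}C$.*

(iii) *If $M$ is quasianalytic, a set of type $C$ with $T\in\mathcal C^M$ exists if and only if $C=\mathbb B_Y$.*

(iv) *A set of type $C$ for which $T$ is continuously Fréchet differentiable and every $A(p)$ has closed range exists if and only if $C=\mathbb B_Y$.*

**Proof.** Parts (i) and (ii) follow from Theorem 3.3 and Proposition 5.1. Necessity in (iii) and (iv) is Proposition 3.4.

For sufficiency in (iii) and (iv), choose a subspace $V\subset\mathbb H$ with $\dim V=\dim Y$, and put $u(p):=\|P_{V^\perp}p\|^2$. This function is constant on the chords of $\mathbb B$ parallel to $V$, so Lemma 2.4 applies. The resulting $T$ is a positive multiple of $P_{V^\perp}$, and $F(p)=(p+V)\cap\mathbb B$. □

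## 6. Farthest points and convergence of subgradients along arcs

Consider the following assumptions at a point $p\in\mathbb U$ where $A(p)$ exists:

- **(F)** $A(p)$ is a Fréchet derivative.
- **(R)** $A(p)$ has closed range.
- **(N)** $\ker A(p)$ is finite dimensional.

When all three hold, [9, Proposition 6.1(ii) and Corollary 6.4] give two conclusions:

- **(C1)** Every sequence $s_i\in S$ with $\|T(p)-s_i\|\to\Delta_S(T(p))$ has a norm convergent subsequence.
- **(C2)** For $h\ne0$ and $t_i\downarrow0$, every sequence $q_i\in F(p+t_ih)$ has a norm convergent subsequence.

If $S$ is closed and not a singleton, (C1) implies that $Q_S(T(p))$ is nonempty and compact. It also has at least two points. Otherwise all maximizing sequences would have the same limit, and [9, formula (15)] would make $F(p)$ a single unit vector, although $p\in F(p)$.

The next theorem shows how much freedom appears when one assumption is missing.

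**Theorem 6.1.** *Let $Y$ be a nonzero separable Hilbert space, let $K\subset\mathbb S_Y$ be closed and possibly empty, and let $M$ be non-quasianalytic. There is a closed bounded convex set $S\subset\mathbb H$ with nonempty interior such that $Q_S(T(p))$ is a similar copy of $K$ for every $p\in\mathbb U$. Any one of the following properties can be required in addition:*

(i) *$T\in\mathcal C^M$ and $\dim\ker A(p)=\dim Y$ for all $p$;*

(ii) *$T$ is continuously Gâteaux differentiable, $\dim\ker A(p)=\dim Y$ for all $p$, and $A(p)$ has closed range on a dense subset of $\mathbb U$;*

(iii) *$T\in\mathcal C^M$ and $A(p)$ has finite rank for all $p$.*

**Proof.** Put $r_k:=1-2^{-k-1}$ and $C_k:=\operatorname{cl}\operatorname{conv}(K\cup r_{k+1}\mathbb B_Y)$. If $\theta\in\mathbb S_Y\setminus K$, then $\sup_{C_k}\langle\theta,\cdot\rangle<1$, because $K$ is closed. Hence $C_k\cap\mathbb S_Y=K$. Parts (i) and (ii) follow from (2) and Proposition 5.1 applied to $C_0$.

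For (iii), fix an orthonormal basis of $\mathbb H$ and put

$$V(z):=\operatorname{cl}\operatorname{span}\{e_j\mid jz\ge1\}.$$

Conditions (H1) and (H2) hold, since $e_j\in W(z)$ whenever $jz<1$.

On each interval $[1/(n+1),1/n[$ the space $V(z)$ is constant. Identify it with $L^2(]0,2[;Y)$ and use the isometries (11) with parameter $1/n-z$. This gives isometries $\tilde R(z):Y\to V(z)$ which are norm continuous on that interval and satisfy $\tilde R(z)^*\to0$ strongly as $z\uparrow1/n$. Let $\tilde R(1)$ be any linear isometry of $Y$ into $V(1)=\mathbb H$.

Given $z\in\,]0,1]$, write each $p\in\mathbb H$ as

$$p=y+\tilde R(z)c+d,\qquad y\in V(z)^\perp,\quad c\in Y,\quad d\in V(z)\cap(\tilde R(z)Y)^\perp.$$

Let $\mu_k$ be the Minkowski functional of $C_k$. Define $L_k(z)$ by the convex inequalities

$$\|y\|\le r_k,\qquad\|y+d\|\le r_{k+1},\qquad\|y\|^2+\mu_k(c)^2+r_{k+1}^{-2}\|d\|^2\le1.$$

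Since $\|c\|\le\mu_k(c)\le\|c\|/r_{k+1}$, we have

$$\{p\mid\|p\|\le r_{k+1},\ \|P_{V(z)^\perp}p\|\le r_k\}\subset L_k(z)\subset\mathbb B.\tag{12}$$

This gives (H4) and (H5).

To check (H3), let $z_i\to z>0$, and let $p_i=y_i+\tilde R(z_i)c_i+d_i\in L_k(z_i)$ converge weakly to $p$. After passing to a subsequence there are two cases.

If $V(z_i)=V(z)$ for all $i$, then $\tilde R(z_i)\to\tilde R(z)$ in norm, and the three inequalities pass to the weak limit.

Otherwise $z=1/n$ and $z_i\uparrow z$. Then $\tilde R(z_i)c_i\to0$ weakly, so $y_i+d_i\to p$ weakly and $\|p\|\le r_{k+1}$. Moreover $V(z_i)\subset V(z)$, so $\|P_{V(z)^\perp}p_i\|\le\|y_i\|\le r_k$. Now (12) shows that $p\in L_k(z)$.

Apply Theorem 4.4(a). For $p\in\mathbb U$, take $k$ and $z$ from Lemma 4.2. The kernel $V(z)$ of $A(p)$ has finite codimension, so $A(p)$ has finite rank.

The points of $F(p)=(p+V(z))\cap L_k(z)$ have the same component $y$, with $\|y\|\le r_k$. A unit vector with this component belongs to $L_k(z)$ exactly when $d=0$ and $\mu_k(c)=\|c\|$. Hence

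$$F(p)\cap\mathbb S=y+\sqrt{1-\|y\|^2}\,\tilde R(z)K,$$

and (2) completes the proof. □

For $K=\emptyset$, conclusion (C1) fails at every point of $\mathbb U$. Taking $Y$ finite dimensional, we see that this is compatible with (F) and (N) everywhere, with (F) and (R) everywhere, and with (R) and (N) on a dense set.

When $K$ is a singleton, every point of $\mathbb H$ has exactly one farthest point in $S$, which is the situation considered by Klee [6]. The remark before Theorem 6.1 shows that for such a set the three assumptions never hold together. By the theorem, any two of them can.

It remains to discuss (C2). Assumption (N) is needed for it, as the example $S=\mathbb B$, $T=0$ shows. The other two are needed as well.

**Corollary 6.2.** *Conclusion (C2) can fail when $T$ is $C^\infty$ and all kernels of $A$ are one dimensional. It can also fail at a point satisfying (R) and (N), with $T$ continuously Gâteaux differentiable.*

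**Proof.** Use the construction of Proposition 5.1 with $Y=\mathbb R$ and $C=[-\frac12,\frac12]$. Write $e(z):=z^{-1/2}\mathbf 1_{]0,z[}$ and $p:=\frac12e(1)$. For the first assertion choose property (a). For the second choose (b) with the countable set $\{p\}$. The cells are the same in both cases.

We have $p\in L_0(1)$, whereas $p_t:=(1+t)p\notin L_0(1)$ for $0<t<1$. By (7) and Lemma 4.3(i),

$$0<\zeta(p_t)\le z_1(p_t)\longrightarrow z_1(p)=0\qquad(t\downarrow0).$$

Therefore $y_t:=p_t-P_{V(\zeta(p_t))}p_t\to p$ in norm, and $e(\zeta(p_t))\to0$ weakly. The subgradients

$$q_t:=y_t+\tfrac12\sqrt{1-\|y_t\|^2}\;e(\zeta(p_t))\in F(p+tp)$$

converge weakly to $p$, while $\|q_t-p\|\to\sqrt3/4$. So no sequence $q_{t_i}$ with $t_i\downarrow0$ has a norm convergent subsequence. □
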